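# A Sharp Threshold for the Boltzmann-Gibbs Approximation in Stochastic Binary Networks with Regular Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao asserted that a large sequential network with symmetric stochastic connections has an approximately Boltzmann-Gibbs stationary distribution. We determine when this holds in total variation for regular weights, meaning that the weight matrix has operator norm $O(\sqrt n)$ and its rows have asymptotically the same mean square $\tau^2>0$. Let $\beta$ be the control parameter, with $\beta\tau$ bounded away from 1. We prove that the distance from the Boltzmann-Gibbs distribution of the network's energy, at the best temperature, is
$$2\Phi\Big(\frac{4-\pi}{8\sqrt3\,\pi^{3/2}}\,\sqrt n\,\beta^3\tau^3\Big)-1+o(1),$$
where $\Phi$ is the standard normal distribution function. It tends to zero exactly when $\beta=o(n^{-1/6})$. For $\beta=O(n^{-1/6})$, no Boltzmann machine on the same units does asymptotically better, whatever its weights and biases. A non-asymptotic entropy bound is also proved for arbitrary symmetric weights under a small operator norm condition.

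**Key words:** stochastic binary network; stationary distribution; Boltzmann machine; total variation; sharp threshold

A threshold neuron with many unreliable synapses responds to its mean input almost through a Gaussian distribution function. This function resembles the logistic curve, so networks of such neurons are often treated as Boltzmann machines [1,2]. Zhao [1, Theorem 1] stated that the stationary distribution of his recurrent stochastic binary network (RSBN) is approximately Boltzmann-Gibbs if the weights are symmetric and the network is not too small. His argument replaces one curve by the other and gives no error bound. The replacement matters, since Gaussian noise does not in general support detailed balance [3].

Several general methods bound the distance between stationary distributions from above. Bresler and Nagaraj [4] and Reinert and Ross [5] compare Lipschitz observables of contracting Glauber dynamics. The closest result we know is due to Lin, Smith and Zhao [6, Theorem 3.2]. They bound the relative entropy by the local errors, averaged over the unknown stationary distribution. These methods do not give the exact distance, nor do they show when every choice of temperature fails.

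In this paper we answer both questions for regular weights, which include independent centred random weights. Theorem 1 is an upper bound, obtained by estimating the average in [6]. Theorem 2 gives the exact distance from the family of all Boltzmann machines under weak coupling, when a sixth-moment sum of the weights stays bounded. Theorem 3 gives the formula in the abstract. It includes the low-temperature range and uses no mixing assumption.

The first-order correction used below is of McLennan type [7]. Its analysis borrows from the Malliavin-Stein method [8] and second-order Poincaré inequalities [9]. Other borrowed ideas are credited where they occur.

## 1 Definition

Let $n\ge4$ and $N=n-1$. Let $w$ be a symmetric $n\times n$ matrix with zero diagonal and $|w_{ij}|\le1$, and let $\beta\in[0,1]$.

**Definition 1.** A *sequential RSBN* has states $x\in\{-1,1\}^n$. At each step it chooses a unit $i$ uniformly and draws fresh independent signs $W_{ij}$, $j\ne i$, with means $\beta w_{ij}$. It then sets $x_i$ to the sign of $\sum_jW_{ij}x_j$, breaking ties fairly. We write $m_i(x)$ for the mean of the new value and $q$ for any stationary distribution.

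The energy is $H=-\frac12\beta\sum_{ij}w_{ij}x_ix_j$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. Put
$$A=\beta w/\sqrt N,\qquad h=Ax,\qquad r_i=|A_i|,\qquad R=\sum_ir_i^6,$$
where $A_i$ is the $i$th row. Positive constants $c,C$ may change from line to line and do not depend on $n$.

**Definition 2.** For symmetric $J$ with zero diagonal, let $\mu_J(x)\propto e^{x\cdot Jx/2}$. The *Boltzmann-Gibbs distribution* at temperature $T\in(0,\infty]$ is $\mu^T\propto e^{-H/T}$. The family $\mathcal B$ of *Boltzmann machines* consists of all distributions proportional to $e^Q$, where $Q$ is a polynomial of degree at most 2.

Let $x^i$ be $x$ with coordinate $i$ reversed, and let $\partial_if=x_i(f(x)-f(x^i))/2$. For a vector field $y$, put $(\nabla y)_{ki}=\partial_ky_i$. The product rule $\partial_k(fg)=f\partial_kg+g\partial_kf-2x_k\partial_kf\,\partial_kg$ gives
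$$\big|\nabla(y\cdot y')-(\nabla y)y'-(\nabla y')y\big|\le2\|\nabla y\|\,|\nabla y'|.\tag{1}$$
For scalar $f$ put $f^\sharp=|f|+|\nabla f|$, so that $(fg)^\sharp\le2f^\sharp g^\sharp$.

Stationarity means $qL=0$, where $Lf=\sum_i(m_i-x_i)\partial_if$. This generator reverses $x_i$ at rate $c_i=(1-x_im_i)/2$.

Expectations $E$ and norms $\|\cdot\|_p$ refer to a reference measure $\mu=\mu_J$. Put $t_i=\tanh(Jx)_i$ and $v_i=1-t_i^2$. Call $y$ *admissible* if no $y_i$ depends on $x_i$. For such $y$, conditioning on all coordinates but one gives
$$E[f\,\delta y]=E\sum_iv_iy_i\partial_if,\qquad\text{where }\ \delta y=\sum_i(x_i-t_i)y_i.\tag{2}$$
The Glauber generator $L_0f=-\delta\nabla f$ is self-adjoint. By (2),
$$V:=(\mu L)/\mu=\delta\varphi,\qquad \varphi_i=(m_i-t_i)/v_i.$$

A sequence of random variables $X$ is *non-vanishing* if $\lim_{a\downarrow0}\limsup_n\mathrm{Prob}(|X|\le a)=0$.

## 2 The Stationary Distribution

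We first describe the response of one unit. Put
$$\ell_i=|h_i|+r_i,\qquad p_i=\sum_{j<k<l}A_{ij}A_{ik}A_{il}x_jx_kx_l.$$

**Lemma 1.** (a) If $r_i$ is bounded away from 1, then $|\partial_jm_i|\le C|A_{ij}|$ and
$$m_i=2\Phi\big(h_i/\sqrt{1-r_i^2}\big)-1+\epsilon_i,\qquad \epsilon_i^\sharp\le C\min\big(n^{-1/2},\sqrt n\,e^{-h_i^2/4}\big).$$

(b) There are numbers $\kappa\in(0,1]$ and $\kappa'$, depending only on $n$, with $\kappa\to\sqrt{2/\pi}$ and $\kappa'\to-\sqrt{2/\pi}$, such that for $r_i\le1/2$,
$$p_i^\sharp\le C\ell_i^3,\qquad(m_i-\kappa h_i-\kappa'p_i)^\sharp\le C\ell_i^5.$$

*Proof.* (a) The input sum has mean $\sqrt Nh_i$ and variance $N(1-r_i^2)$. The Berry-Esseen theorem gives $\epsilon_i=O(n^{-1/2})$. If $S'$ is the input sum without term $j$, then
$$\partial_jm_i=\beta w_{ij}\big(\mathrm{Prob}(S'=0)+\tfrac12\mathrm{Prob}(|S'|=1)\big).$$
A sum of independent Bernoulli variables with mean $a$ and variance $s^2$ takes each integer value $k$ with probability $s^{-1}\Phi'((k-a)/s)+O(s^{-2})$, uniformly [10]. Hence $|\partial_jm_i|\le C|A_{ij}|$ and $\partial_j\epsilon_i=O(1/n)$. Hoeffding's inequality gives $|\epsilon_i|\le Ce^{-h_i^2/2}$. Applying this at $x$ and at its neighbours gives the other bound.

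(b) Let $e_k$ be the elementary symmetric polynomials. On $\{-1,1\}^N$ we have $\mathrm{sgn}(\sum\xi_j)=\sum_{k\text{ odd}}s_ke_k(\xi)$, where $\mathrm{sgn}\,0=0$. Parseval's identity gives $s_k^2\binom Nk\le1$, so $|s_k|N^{k/2}\le k^{k/2}$. By independence,
$$m_i=\sum_{k\text{ odd}}s_kN^{k/2}e_k(a),\qquad a_j=A_{ij}x_j.$$
Put $\kappa=s_1N^{1/2}$ and $\kappa'=s_3N^{3/2}$. The central limit theorem gives the limits $E|Z|$ and $E(|Z|^3-3|Z|)$, with $Z$ standard normal. These are the stated values.

For complex $\zeta$,
$$\Big|\prod_j(1+\zeta a_j)\Big|\le\exp\big(|\zeta||h_i|+|\zeta|^2r_i^2/2\big).$$
Cauchy's estimate on $|\zeta|=\sqrt k/\ell_i$ gives $|e_k(a)|\le(5\ell_i/\sqrt k)^k$, a bound of the kind found in [11]. Also $\partial_je_k(a)$ is $A_{ij}$ times $e_{k-1}$ of the remaining entries. So the $k$th term of $m_i$ has $\sharp$-norm at most $(C\ell_i)^k$. Sum the series when $\ell_i$ is small. Otherwise use $m_i^\sharp\le C$, which follows from (a). □

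**Lemma 2.** If $\|J\|$ is bounded and $y$ is admissible, then $E(\delta y)^2\le CE(|y|^2+|\nabla y|^2)$.

*Proof.* The matrix $\Theta=\nabla t$ has entries $J_{ki}v_i+O(J_{ki}^2)$. Schur's test therefore gives $\|\Theta\|\le C\|J\|$. The product rule gives
$$\partial_k\delta y=y_k+\sum_i(x_i-t_i)\partial_ky_i-(\Theta y)_k+2x_k\sum_i\Theta_{ki}\partial_ky_i.\tag{3}$$
Insert this in $E(\delta y)^2=E\sum_kv_ky_k\partial_k\delta y$. By (2), the second term contributes $E\sum_{k,i}v_i\,\partial_ky_i\,\partial_i(v_ky_k)$, and
$$|\partial_i(v_ky_k)|\le|\partial_iy_k|+C|J_{ik}||y_k|.$$
Cauchy-Schwarz now bounds all four terms. □

We use the following result of Lee [12, Theorem 4.1]. An Ising measure with positive semidefinite interaction $J'$ and $\|J'\|<1$ satisfies
$$\mathrm{Ent}f\le(1-\|J'\|)^{-1}\sum_iE\,\mathrm{Ent}_if\qquad(f\ge0),$$
where $\mathrm{Ent}_i$ is entropy conditional on the other coordinates. For $\|J\|\le1/4$ we take $J'=J+\|J\|I$ and obtain the constant 2. Linearization gives the Poincaré inequalities
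$$\mathrm{Var}f\le2E|\nabla f|^2,\qquad \mathrm{Var}f\le2E\sum_i(f(x)-f(x^i))_+^2.\tag{4}$$
The standard bound on $\mathrm{Ent}_i$ [13, Chapter 6] gives, for $\lambda\ge0$,
$$\mathrm{Ent}\,e^{\lambda f}\le\lambda^2E\Big[e^{\lambda f}\sum_i(f(x)-f(x^i))_+^2\Big].\tag{5}$$
Herbst's argument then yields $Ee^{u\cdot x}\le e^{4|u|^2}$. In particular, $\|(u\cdot x)^\sharp\|_k\le C_k|u|$ for every $k$.

**Theorem 1.** There are absolute constants $c,C$ such that, if $\|A\|,\|J\|\le c$, then $q$ is unique and
$$\mathrm{KL}(q\,\|\,\mu_J)\le C\big(R+|J-\kappa A|^2\big).$$
In particular, $\mathrm{KL}(q\|\mu^T)\le Cn\beta^6$ at $T=\sqrt N/\kappa$ whenever $\|A\|\le c$.

*Proof.* Since $r_i\le1/2$, at most a quarter of the synapses of any unit are deterministic. Both outputs therefore have positive probability, and the chain is irreducible.

Let $k(m,g)$ be the relative entropy of a sign with mean $m$ with respect to a sign with mean $\tanh g$. We recall the argument of [6]. Write $q$ as the average of its $n$ one-site updates, and apply convexity and the chain rule. This gives $\sum_iE\,\mathrm{Ent}_i(q/\mu)\le\sum_iE_qk(m_i,(Jx)_i)$. Hence
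$$\mathrm{KL}(q\|\mu)\le2\sum_iE_q\,k(m_i,(Jx)_i).$$

Let $\omega(z)=|z|^3$ for $|z|\le1$ and $\omega(z)=3|z|-2$ otherwise. Then
$$k(m_i,\kappa h_i)\le C(r_i^6+\omega(h_i)^2).$$
For $|h_i|\le1$ this follows from Lemma 1(b) and the chi-square bound. For $|h_i|>1$ it follows from $k\le2|h_i|+\log2$.

Put $d=(J-\kappa A)x$. Since $\partial_g^2k\le1$ and $(\partial_gk)^2\le2k$, we have $k(m_i,\kappa h_i+d_i)\le2k(m_i,\kappa h_i)+d_i^2$. Thus
$$\mathrm{KL}(q\|\mu)\le C(R+E_qF^2),\qquad F=\Big(\sum_i\omega(h_i)^2+|d|^2\Big)^{1/2}.$$

The function $F$ is convex and $K$-Lipschitz with $K=5c$. Therefore $\sum_i(F^2(x)-F^2(x^i))_+^2\le16K^2F^2$. For $\Lambda(\lambda)=\log Ee^{\lambda F^2}$, inequality (5) gives $(\Lambda/\lambda)'\le16K^2\Lambda'$. Hence $\Lambda(\lambda)\le2\lambda EF^2$ at $\lambda=1/(32K^2)$. The entropy inequality yields
$$E_qF^2\le2EF^2+32K^2\,\mathrm{KL}(q\|\mu).$$
Finally, $EF^2\le C(R+|J-\kappa A|^2)$. For small $c$, the entropy term can be absorbed on the left. □

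Some restriction is needed even for uniqueness. If $\beta=1$ and all off-diagonal weights equal 1, both constant states are absorbing.

Our sharper results rest on one identity. For a strictly positive measure $\nu$, put $\eta=q/(q+\nu)$. For any states $x,x'$,
$$(\eta\nu)(x')=(1-\eta(x))^2q(x')+\eta(x)^2\nu(x')-(q+\nu)(x')(\eta(x)-\eta(x'))^2.$$
Since $qL=0$, it follows that
$$((\eta\nu)L)(x)=\eta(x)^2(\nu L)(x)-\sum_i(q+\nu)(x^i)\,c_i(x^i)\,(\eta(x)-\eta(x^i))^2.\tag{6}$$
From now on $\rho=q/\mu$, and $d_{TV}$ is total variation distance.

**Lemma 3.** Let $\sigma\to\infty$, and let $Z,Y$ be tight under $\mu$. Suppose that $Y_+$ is non-vanishing and $\|V/\sigma-Z\|_1\to0$. Suppose also that, for all $\psi,\zeta\in C_c^\infty$,
$$\big\|\sigma^{-1}L[\psi(Z)\zeta(Y)]-Y\psi'(Z)\zeta(Y)\big\|_1\to0.$$
Then $d_{TV}(q,\mu)\to1$.

*Proof.* Fix $K>1$. Choose $\zeta$ with $1_{[1/K,K]}\le\zeta\le1_{[0,2K]}$. Choose $\psi\ge0$ with $\psi'\ge1$ on $[-K,K]$ and $\psi'\ge-K^{-3}$ everywhere.

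For fixed $\lambda\ge1$, take $\nu=\lambda\mu$ and test (6) against $\psi(Z)\zeta(Y)\ge0$. This gives
$$E[\lambda\eta\,Y\psi'(Z)\zeta(Y)]\le C_KE[\lambda\eta^2]+o(1).$$
Now $\rho/(1+\rho)\le\lambda\eta\le\rho$, so
$$K^{-1}E\Big[\frac\rho{1+\rho};\,|Z|\le K,\ K^{-1}\le Y\le K\Big]\le2K^{-2}+C_KE[\lambda\eta^2]+o(1).$$
We have $\lambda\eta^2\le\rho\min(\lambda/\rho,\rho/\lambda)$. The average of $E[\lambda\eta^2]$ over $\lambda=2,4,\dots,2^k$ is therefore at most $4/k$. Let $n$, $k$ and $K$ tend to infinity in this order. We obtain $E[\rho/(1+\rho)]\to0$, which is the assertion. □

## 3 Weak Coupling

In this section $\varepsilon=\max(\|A\|,\|J\|)\to0$. Define
$$J^*_{ij}=A_{ij}\Big(\kappa+\kappa^3\frac{r_i^2+r_j^2}2\Big),\qquad D=J^*-J,\qquad\sigma^2=1+R+|D|^2.$$
Put $\kappa_*=\sqrt{2/\pi}\,(4/\pi-1)$, which is the limit of $\kappa'+2\kappa^3$. Set
$$M=\kappa A+\kappa^3\mathrm{diag}(r_i^2)A-J,\qquad y=\kappa_*p+Mx.$$
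The symmetric part of $M$ is $D$. Let $P_4$ and $P_2$ be $\kappa_*x\cdot p$ and $x\cdot Dx$ with their means subtracted, and let $P=P_4+P_2$.

We first record some facts about tensor-valued polynomials $f$ of degree at most 4. The second inequality in (4), applied to $|f|^2$, gives $\|f\|_4\le C(\|f\|_2+\|\nabla f\|_4)$. Iterating this with the first inequality, as in [14], gives
$$\|f\|_4\le C\sum_k|E\nabla^kf|,\qquad E\sum_i|t_i||\partial_if|^2\le C\varepsilon\sum_k|E\nabla^kf|^2.\tag{7}$$
The second bound follows from the first, applied to $\partial_if$, and from $\|t_i\|_2\le C\varepsilon$.

Suppose that $f$ has degree at most $d$, that $|\nabla^df|=O(\sigma)$, and that $|E\nabla^kf|=o(\sigma)$ for $k<d$. Then
$$\|(L_0+d)f\|_2=o(\sigma),\qquad E|f|^2=|\nabla^df|^2/d!+o(\sigma^2).\tag{8}$$
This is clear for $d=0$. By (3) and $\|\Theta\|\le C\varepsilon$,
$$\nabla(L_0+d)f=(L_0+d-1)\nabla f+o(\sigma)\quad\text{in }L^2.$$
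Induction and (4) prove the first claim. Then (2) and (7) give $d\,E|f|^2=E|\nabla f|^2+o(\sigma^2)$, which proves the second.

**Lemma 4.** The norms of $y$, $\nabla y$ and $\nabla P$ in $L^2$ are $O(\sigma)$, and the following hold.

(a) The $L^2$ norms of $m-t-y$, $\varphi-y$ and $V-P$ are $o(\sigma)$.

(b) $\|(L_0+d)P_d\|_2=o(\sigma)$ for $d=2,4$, and $EP^2=\kappa_*^2R/6+2|D|^2+o(\sigma^2)$.

(c) The operator norms of $\nabla y$ and $\nabla^2P$ are $o(\sigma)$ in $L^4$. Both $|\nabla P|^2$ and $y\cdot\nabla P$ are within $o(\sigma^2)$ of their means in $L^1$, and $E[y\cdot\nabla P]=EP^2+o(\sigma^2)$.

(d) $\max_i\|\partial_iP\|_2=o(\sigma)$, $\ \sum_iE|\partial_iP|^3=o(\sigma^3)$, and $\sum_iE|t_i|(\partial_iP)^2=o(\sigma^2)$.

*Proof.* Put $d_i=((J-\kappa A)x)_i$ and $\bar d_i=|\nabla d_i|$. Then $\bar d_i\le2\varepsilon$ and $\sum\bar d_i^2\le C\sigma^2$. Also $\|y_i^\sharp\|_4\le C(r_i^3+\bar d_i)$.

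(a) We use Lemma 1(b) together with
$$h_i^3=6p_i+3r_i^2h_i-2\sum_jA_{ij}^3x_j,$$
$$(\tanh\kappa h_i-\kappa h_i+\kappa^3h_i^3/3)^\sharp\le C\ell_i^5,$$
$$(t_i-\tanh\kappa h_i-d_i)^\sharp\le Cd_i^\sharp(\ell_i+d_i^\sharp).$$
For the last bound, write the expression as $-d_i\int_0^1\tanh^2(\kappa h_i+sd_i)\,ds$. These relations give, uniformly in $i$,
$$\|(m_i-t_i-y_i)^\sharp\|_4\le o(1)(r_i^3+\bar d_i)+C/n.$$
The sub-Gaussian bound gives $\|(v_i^{-1}-1)^\sharp\|_4\le C\varepsilon$. Thus $m-t-y$, $\varphi-y$ and $\nabla(\varphi-y)$ are $o(\sigma)$ in $L^2$. By Lemma 2, $V=\delta y+o(\sigma)$.

Since $\delta y=x\cdot y-t\cdot y$ has mean zero, it remains to show that $\mathrm{Var}(t\cdot y)=o(\sigma^2)$. We have
$$\partial_kp_i=A_{ik}(h_i^2-r_i^2)/2+O(A_{ik}^2\ell_i).$$
By Cauchy-Schwarz in the error term, every vector $u$ satisfies
$$|(\nabla p)u|^2\le C\varepsilon^2\sum_iu_i^2\ell_i^4.\tag{9}$$
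Hence
$$E|(\nabla p)t|^2\le C\varepsilon^2\sum_i(r_i+\bar d_i)^2r_i^4=o(\sigma^2).$$
Moreover, $Et=0$ and $\|\mathrm{Cov}\,t\|\le C\varepsilon^2$ by (4). So $E|M^{\mathsf T}t|^2\le C\varepsilon^2|M|^2=o(\sigma^2)$. Now (1), (4) and $\|\Theta\|\le C\varepsilon$ give the variance bound.

(b) We check the hypotheses of (8). Odd derivatives of $P_2$ and $P_4$ have mean zero by symmetry. For $i\ne k$,
$$\partial_i\partial_k(x\cdot p)=\partial_kp_i+\partial_ip_k+\sum_jx_jA_{ji}A_{jk}(h_j-A_{ji}x_i-A_{jk}x_k).\tag{10}$$
The matrix $\Delta=E[xx^{\mathsf T}]-I$ is the off-diagonal part of $E[tx^{\mathsf T}]$. By (4), $\|\Delta\|\le C\varepsilon$ and $|\Delta_j|\le C(r_j+\bar d_j)$. The first bound gives $|E\partial_kp_i|\le C\varepsilon r_i^2|A_{ik}|$.

The mean of the sum in (10) consists of three matrices. Each is, up to transposition, the product of $A$ with a matrix whose $j$th row has norm at most $Cr_j^2(r_j+\bar d_j)$. Hence $|E\nabla^2P_4|\le C\varepsilon\sigma$.

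The sum of the squared coefficients of $x\cdot p$ is
$$\sum_ie_3\big((A_{ik}^2)_k\big)+\sum_{i\ne j}A_{ij}^2\,e_2\big((A_{ik}A_{jk})_k\big).$$
Since $A_{ij}^2\le1/N$, the first sum is $R/6+O(\sum r_i^4/N)$. The second is at most $(|A^2|^2+\sum r_k^4)/N$ in absolute value. Both errors are $O(\varepsilon^4)$. Thus (8) applies to $P_4$ and $P_2$. Self-adjointness of $L_0$ gives $EP_4P_2=o(\sigma^2)$, and (b) follows. Also, (7) now bounds $\nabla P$.

(c) By (9) and (10), both operator norms are at most $C\varepsilon(1+\max_i\ell_i^2)$. The $L^4$ claim follows from $E\max_i\ell_i^8\le CR$.

For any vector field $y'$,
$$\sum_k(|y'(x)|-|y'(x^k)|)_+^2\le4\|\nabla y'\|^2.$$
So (4) gives $\mathrm{Var}|y'|=o(\sigma^2)$ for $y'=y$, $\nabla P$ and $y+\nabla P$. Polarization gives the concentration claim. The mean follows from (a) and $E[(m-t)\cdot\nabla P]=E[VP]$.

(d) By (4), $\|\partial_iP\|_2^2\le2E\|\nabla^2P\|^2$. By (7), $\sum_i\|\partial_iP\|_4^2\le C\sigma^2$. Hölder's inequality and (7) give the remaining claims. □

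## 4 RSBNs and Boltzmann Machines

Define
$$\Psi(R)=2\Phi\Big(\frac{4-\pi}{8\sqrt3\,\pi^{3/2}}\sqrt R\Big)-1.$$

**Theorem 2.** Suppose that $\|A\|\to0$.

(a) If $R\to R_\infty<\infty$ and $|J-J^*|\to0$, then
$$\lim d_{TV}(q,\mu_J)=\lim\inf_{\nu\in\mathcal B}d_{TV}(q,\nu)=\Psi(R_\infty).$$
Here the second expression is the limit of the infimum over $\mathcal B$.

(b) If $\|J\|\to0$ and $R+|J-J^*|\to\infty$, then $d_{TV}(q,\mu_J)\to1$.

*Proof.* For (b), take $Z=P/\sigma$ and the constant $Y=EP^2/\sigma^2$. By Lemma 4(b), $Y$ stays between two positive constants. Taylor's formula and Lemma 4 give, in $L^1$,
$$L\psi(Z)=\psi'(Z)\big(L_0Z+(m-t)\cdot\nabla Z\big)+O(|\nabla Z|^2)=\sigma Y\psi'(Z)+o(\sigma).$$
Lemma 3 applies. We prove (a) in three steps.

*Step 1: the density.* Put $G=P/4$ and $s^2=\kappa_*^2R_\infty/96$. By Lemma 4, the following hold in $L^1$:
$$V-4G\to0,\qquad L_0G+4G\to0,\qquad|\nabla G|^2\to4s^2,\qquad y\cdot\nabla G\to4s^2.$$
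Let $\psi$ be bounded with bounded derivatives. Taylor's formula and Lemma 4(d) give
$$L_0\psi(G)=4\big(s^2\psi''(G)-G\psi'(G)\big)+o(1)\quad\text{in }L^1.\tag{11}$$
Since $EL_0\psi(G)=0$, Stein's characterization shows that $G$ converges in law to $G_\infty\sim\mathcal N(0,s^2)$.

For $g=\psi(G)$, formula (2) gives
$$((g\mu)L)/\mu=L_0g+Vg-\sum_i(x_i-t_i)^2\varphi_i\partial_ig.$$
We have $(x_i-t_i)^2=1+O(|t_i|)$ and $|\partial_ig-\psi'(G)\partial_iG|\le C|\partial_iG|^{3/2}$. By Cauchy-Schwarz and Lemma 4, the last sum is $4s^2\psi'(G)+o(1)$ in $L^1$. Hence
$$((g\mu)L)/\mu=4\big[s^2(\psi''-\psi')(G)+G(\psi-\psi')(G)\big]+o(1).$$
The bracket vanishes for the exponential function.

Choose $\psi=\psi_K$ equal to $e^z$ on $[-K,K]$ and at least $e^{-K-1}$ everywhere, with its first three derivatives and itself bounded by $Ce^K$. Take $\nu=\psi_K(G)\mu$ in (6) and sum over $x$. This gives
$$4e^{-K-1}E\sum_ic_i(\partial_i\eta)^2\le\sum_x|(\nu L)(x)|.$$
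We have $c_i\ge1/4$ unless $|m_i|>1/2$, and
$$\sum_i\mu(|m_i|>1/2)\le C\sum_iE\ell_i^8\to0.$$
Therefore (4) yields
$$\limsup_n\mathrm{Var}\,\eta\le Ce^{2K}E\big[1+|G_\infty|;\,|G_\infty|\ge K\big].$$
The right side tends to zero as $K\to\infty$.

Let $K$ grow slowly with $n$. Along subsequences, $\eta=\rho/(\rho+\psi_K(G))$ converges in probability to a constant. This constant is less than 1, since $\rho$ and $G$ are tight. So $\rho-ae^G\to0$ in probability for some $a\ge0$. Theorem 1 makes $\rho$ uniformly integrable, which forces $a=e^{-s^2/2}$. Consequently
$$\rho-e^{G-s^2/2}\to0\quad\text{in probability},\tag{12}$$
and $d_{TV}(q,\mu)\to2\Phi(s/2)-1=\Psi(R_\infty)$.

*Step 2: independence from all quadratic polynomials.* Fix $\chi,k\in C_c^\infty$ and put $f(z)=s^2k'(z)-zk(z)$. We claim that
$$\Lambda:=\limsup_n\ \sup_{\deg Q\le2}|E\chi(Q)f(G)|=0.\tag{13}$$
Take a sequence $Q$ attaining this upper limit. Let $S(Q)$ be the sum of the squares of its nonconstant multilinear coefficients. Let $I_i(Q)$ be the part of this sum involving $x_i$. Note that $\|\partial_iQ\|_4^2\le CI_i(Q)$ and $\sum_iI_i\le2S$.

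Suppose first that $S(Q)$ is bounded. Use (11) with $\psi'=k$, followed by (2) and Lemma 4(d). This gives
$$4E\chi(Q)f(G)=-E[\chi'(Q)k(G)\nabla Q\cdot\nabla G]+o(1).$$
By (8), the centred linear and quadratic parts of $Q$ are approximate eigenfunctions of $-L_0$ with eigenvalues 1 and 2. Since $G$ has approximate eigenvalue 4, we get $E[QG]\to0$. Hence $E[\nabla Q\cdot\nabla G]\to0$.

Next, $\nabla^2Q$ is constant and $E\nabla G=0$. So (4) gives
$$E|(\nabla^2Q)\nabla G|^2\le2|\nabla^2Q|^2E\|\nabla^2G\|^2\to0.$$
With (1), (4) and Lemma 4(c), this shows that $\mathrm{Var}(\nabla Q\cdot\nabla G)\to0$. Thus $\Lambda=0$ in this case.

Suppose now that $S(Q)\to\infty$. We use a restriction argument in the spirit of the regularity lemma of [15]. Let $U$ consist of the $j$ coordinates with largest $I_i(Q)$, where $j\to\infty$ sufficiently slowly. Let $Q^u$ be $Q$ with $x_U$ fixed to $u$.

Replace $x_U$ by independent uniform signs, one at a time. This changes the law of $x$ by at most $Cj\varepsilon$ in total variation. By Lemma 4(d), it changes $G$ by $o(1)$ in probability. Writing $E_u$ for the uniform average, we obtain
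$$E\chi(Q)f(G)=E_uE\chi(Q^u)f(G)+o(1).\tag{14}$$

Put $b(u)^2=(EQ^u)^2+S(Q^u)$. This is a sum of squares of polynomials of degree at most 2 in $u$, and $E_ub^2\ge S(Q)$. Hypercontractivity gives $E_ub^4\le81(E_ub^2)^2$. By the Paley-Zygmund inequality, $b^2\ge S(Q)/2$ with probability at least $1/324$. Similarly,
$$E_u\sum_{i\notin U}I_i(Q^u)^2\le C\sum_{i\notin U}I_i(Q)^2\le CS(Q)^2/j.$$
So for a fraction at least $1/400$ of the vectors $u$, uniformly, $b(u)\to\infty$ and $X=Q^u/b(u)$ satisfies
$$(EX)^2+S(X)=1,\qquad\max_iI_i(X)\to0.$$

We show that every such sequence $X$ is non-vanishing. Choose a smooth nondecreasing $\psi$ with $|\psi|\le2a$ and $\psi'=1$ on $[-a,a]$. Lemma 2 gives $|E\psi(X)L_0X|\le Ca$. Since $\sum_iE|\partial_iX|^3\to0$, formulas (2) and (7) imply
$$\limsup E\big[|\nabla X|^2;\,|X|\le a\big]\le Ca.\tag{15}$$
This inequality uses only $S(X)\le1$ and $\max_iI_i(X)\to0$. Along subsequences there are three possibilities.

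- If $S(X)\to0$, then $|X|\to1$ in probability.
- If $S(X)\ge c$ and $\|\nabla^2X\|\to0$, then $\mathrm{Var}|\nabla X|\to0$ as in Lemma 4(c), while $E|\nabla X|^2\ge c/2$. So (15) applies.
- If $\|\nabla^2X\|\ge c$, take a unit eigenvector $e$ whose eigenvalue has largest modulus. Then $|e_i|\le\sqrt{I_i(X)}/c\to0$, and $|\nabla X|\ge c|e\cdot x+a_n|$ for some number $a_n$. Apply (15) first to this affine function and then to $X$.

In each case $X$ is non-vanishing. Hence $E|\chi(Q^u)|\to0$ uniformly over the selected $u$. Now (14) gives $\Lambda\le(1-1/400)\Lambda$, which proves (13).

*Step 3: optimality.* Write any $\nu\in\mathcal B$ as $e^Q\mu$, with $Ee^Q=1$. Along subsequences, $(Q,G)$ has a limit $(Q_\infty,G_\infty)$ in $[-\infty,\infty)\times\mathbb R$, and $Ee^{Q_\infty}\le1$. By (13), each measure $E[\chi(Q_\infty);G_\infty\in\cdot\,]$ satisfies Stein's equation for $\mathcal N(0,s^2)$. So $Q_\infty$ and $G_\infty$ are independent. By (12), uniform integrability and Jensen's inequality,
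$$1-d_{TV}(q,\nu)=E\min(\rho,e^Q)\to E\min\big(e^{G_\infty-s^2/2},e^{Q_\infty}\big)\le E\min\big(e^{G_\infty-s^2/2},1\big).$$
The last quantity is $1-\Psi(R_\infty)$. □

## 5 RSBNs at All Temperatures

**Definition 3.** Put $B=w/\sqrt N$. A sequence of weight matrices is *regular* with parameter $\tau>0$ if $\|B\|=O(1)$ and $\max_i\big||B_i|-\tau\big|\to0$.

Suppose the weights above the diagonal are independent with a common law on $[-1,1]$ of mean zero and variance $\tau^2>0$. They are then almost surely regular, by Hoeffding's inequality and the usual net bound for the operator norm.

**Theorem 3.** Let the weights be regular, and let $\beta=\beta_n$ satisfy $\limsup\beta\tau<1$. Then
$$\inf_{0<T\le\infty}d_{TV}(q,\mu^T)=\Psi(n\beta^6\tau^6)+o(1).$$
In particular, the distance tends to 0 if and only if $\beta n^{1/6}\to0$. It tends to 1 if and only if $\beta n^{1/6}\to\infty$. If $\beta=O(n^{-1/6})$, the same formula holds for the infimum over $\mathcal B$, and it is attained asymptotically at
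$$T=\sqrt N/(\kappa+\kappa^3\beta^2\tau^2).$$

*Proof.* We pass to subsequences freely. If $\beta n^{1/6}$ is bounded, then $R=n\beta^6\tau^6+o(1)$. The stated temperature gives $|J-J^*|=o(\sqrt n\beta^3)=o(1)$. Theorem 2(a) then proves all claims.

Assume that $\beta n^{1/6}\to\infty$. We must prove that $d_{TV}(q,\mu_{\theta B})\to1$ for every sequence $\theta\ge0$. If $\beta$ and $\theta$ both tend to zero, this is Theorem 2(b). For the other cases put $z=Bx$, so that $|z|^2\le Cn$. We first develop two tools for bounded $\theta$.

Call a vector field $a$ *smooth* if each $a_j$ is a function of $(x_j,z_j)$ that is uniformly bounded, together with its derivatives in $z_j$. Primes denote these derivatives, and $\partial_x$ denotes the discrete derivative in the first argument. Taylor's formula gives
$$\partial_ka_j=1_{j=k}\partial_xa_j+B_{jk}a_j'-x_kB_{jk}^2a_j''+O(n^{-3/2}).\tag{16}$$
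Hence $\|\nabla a\|\le C$. By (1), smooth fields $a,\tilde a$, a fixed vector $u$ and a fixed matrix $K$ satisfy
$$|\nabla(u\cdot a)|\le C|u|,\qquad|\nabla(a\cdot K\tilde a)|\le C\sqrt n\,\|K\|.\tag{17}$$

The second tool is a discrete form of the locality principle of Bouleau and Hirsch [16]. Let $d$ be admissible, with $\max_k|d_k|\le C/\sqrt n$ and $|\nabla d|\le C$. Put $\mathcal D=\sum_kv_kd_k\partial_k$. Suppose that
$$|\nabla f|,\ |\nabla f_1|\le C,\qquad\mathcal Df=f_1+O(n^{-1/2}).$$
Then
$$E[f_1\tanh f_1;\,|f|\le a]\le Ca+O_a(n^{-1/2}).\tag{18}$$
To see this, take $\psi$ as in (15). By (2) and Lemma 2, $E\mathcal D[\psi(f)\tanh f_1]=O(a)$. The chain rule holds for $\mathcal D$ with error $O_a(n^{-1/2})$. The term containing $\psi(f)\mathcal Df_1$ is $O(a)$, and (18) follows.

Thus $f$ is non-vanishing whenever $f_1$ is. The constants are uniform, so (18) may be averaged over an independent uniform index $I\in\{1,\dots,n\}$. Also, if $X_i\ge0$ and $X_I$ is non-vanishing, then so is $n^{-1}\sum_iX_i$, by Markov's inequality.

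Let $\mathcal D_i$ correspond to $d=B_i$, and put
$$\alpha_i=\mathcal D_iz_i=\sum_kB_{ik}^2v_k.$$
The indices with $|z_k|>K$ contribute at most $C/K^2$ to $\sum_kB_{ik}^2$. Hence $\alpha_i\ge c$. Also $|\nabla\alpha_i|\le C/\sqrt n$ by (17). Applying (18) to $z_i$ minus any constant shows that

$$z_I\text{ is tight, and its limit laws have no atoms.}\tag{19}$$

*Case 1: $\beta\to\beta_0>0$ and $\theta$ converges to a finite limit.* Put $b_i=\beta/\sqrt{1-r_i^2}$ and
$$f_i(z)=\big(2\Phi(b_iz)-1-\tanh\theta z\big)\cosh^2\theta z,\qquad F_i(x,z)=(x-\tanh\theta z)f_i(z).$$
The $f_i$ and each of their derivatives are uniformly bounded. Uniformly in $i$, they converge on compact sets, with derivatives, to a bounded odd analytic function $f$. This function is nonzero, because a Gaussian distribution function is not logistic. Hence $f''$ has isolated zeros. By (19), $f_I''(z_I)$ is non-vanishing. Below, $f_i$ and $F_i$ are evaluated at $z_i$ and $(x_i,z_i)$.

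Lemma 1(a) gives $m_i-t_i=v_if_i+O(n^{-1/2})$. It also gives $(\varphi_i-f_i)^\sharp\to0$ uniformly: use its first bound for $|h_i|\le(\log n)^{2/3}$ and its second bound otherwise. Put
$$\tilde V=\sum_iF_i,\qquad Z=\tilde V/\sqrt n.$$
By Lemma 2, $\|Z\|_2\le C$ and $\|V/\sqrt n-Z\|_2\to0$.

By (16), $\partial_i\tilde V=g_i+O(n^{-1/2})$, where
$$g_i=f_i+\sum_jB_{ij}F_j'-x_i\sum_jB_{ij}^2F_j''.$$
Therefore $|\nabla Z|\le C$ and $|\nabla g_i|+|\nabla\partial_i\tilde V|\le C$. Define
$$Y=n^{-1}\sum_iv_if_ig_i.$$
It is bounded, and $|\nabla Y|\le C/\sqrt n$ by (17). Hence $|LY|\le C$. Moreover, $LZ=L_0Z+\sqrt n\,Y+O(1)$, and $\|L_0Z\|_2\le C$ by Lemma 2. Taylor's formula now verifies the hypotheses of Lemma 3 with $\sigma=\sqrt n$, except that $Y_+$ is non-vanishing.

To prove this last property, use (16) and $B_{ii}=0$ to obtain
$$\mathcal D_ig_i=\alpha_if_i'+\gamma_i+O(n^{-1/2}),$$
where
$$\gamma_i=\sum_kB_{ik}^2v_kf_k'+\sum_{j,k}B_{ik}B_{kj}B_{ij}v_kF_j''-\sum_{j,k}B_{ik}B_{kj}^2B_{ij}v_kx_kF_j'''.$$
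The two bilinear forms have matrices of operator norm $O(1/n)$. So (17) gives $|\nabla\gamma_i|\le C/\sqrt n$, and
$$\mathcal D_i(\alpha_if_i'+\gamma_i)=\alpha_i^2f_i''+O(n^{-1/2}).$$
Two applications of (18) show that $g_I$ is non-vanishing. By (19), so is $v_I$. It follows that
$$\Gamma=n^{-1}\sum_kv_k\,\partial_k\tilde V\,\tanh(\partial_k\tilde V)$$
is non-vanishing. The field $d_k=n^{-1/2}\tanh(\partial_k\tilde V)$ satisfies the hypotheses of (18), with $\mathcal DZ=\Gamma$ and $|\nabla\Gamma|\le C$. Thus $Z$ is non-vanishing.

Finally, take a smooth $\zeta$ with $1_{(-\infty,a]}\le\zeta\le1_{(-\infty,2a]}$. By (2),
$$E[Z\tanh(Z)\zeta(Y)]=E[Y\zeta(Y)\cosh^{-2}Z]+o(1)\le2a+o(1).$$
Since $Z$ is non-vanishing, so is $Y_+$. Lemma 3 completes this case.

*Case 2: $\beta\to0$ and $\theta\to\theta_0\in(0,\infty)$.* Put $\tilde H=x\cdot z/2$, so that $L\tilde H=m\cdot z-2\tilde H$. Under $\mu$ we have $2\tilde H=z\cdot t+\delta z$. By Lemma 2, $\|\delta z\|_2=O(\sqrt n)$. By (19), $z\cdot t/n$ is non-vanishing. Hence $\tilde H/n$ is non-vanishing under $\mu$.

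On the other hand, Lemma 1(a) gives $|m\cdot z|=o(n)$ uniformly. Stationarity gives
$$0=E_qL(\tilde H^2)=2E_q[\tilde H(m\cdot z-2\tilde H)]+O(n).$$
So $\tilde H/n\to0$ under $q$, and $d_{TV}(q,\mu)\to1$.

*Case 3: $\theta\to\infty$.* Let $H_*=\max\tilde H$. At $\theta=1$, (19) gives $E\tilde H=E[z\cdot t]/2\ge cn$. Hence $H_*\ge cn$. For fixed $a>0$,
$$\mu_{\theta B}(\tilde H<H_*-an/2)\le2^ne^{-\theta an/2}\to0.$$

Consider a state with $\tilde H\ge H_*-an$, and put $X=\sum_i(x_iz_i)_-$. Multiply every coordinate with $x_iz_i<0$ by $1-\sqrt a$. By multilinearity, the new value of $\tilde H$ is at most $H_*$. It is also at least $\tilde H+\sqrt aX-Can$. Thus $X\le C\sqrt a\,n$.

For small $a$ we have $\sum_i|z_i|\ge2\tilde H\ge cn$. The indices with $|z_i|>K$ contribute at most $Cn/K$ to this sum. On the remaining indices, $1-|m_i|$ is bounded below by Lemma 1(a). Choosing $K$ large and then $a$ small, we get
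$$L\tilde H\le-\sum_i|z_i|(1-|m_i|)+2X\le-cn$$
at every such state.

Put $g=(\tilde H-H_*+an)_+$. Then $L(g^2)\le2gL\tilde H+Cn$, so stationarity gives $E_qg\le C$. Therefore $q(\tilde H\ge H_*-an/2)=O(1/n)$, and again $d_{TV}(q,\mu)\to1$. □

The choice of temperature matters well before the threshold. Up to the sign in the exponent, the distribution proposed in [1] has $J=(0.8495+o(1))A$ as $\beta\to0$, whereas $\kappa\to0.7978\ldots$. For regular weights and $n^{-1/2}\ll\beta\ll1$, this gives $|J-J^*|\to\infty$. By Theorem 2(b), that distribution is at distance tending to 1 from $q$. The temperature in Theorem 3 remains accurate for all $\beta\ll n^{-1/6}$.

## 6 Conclusions

For regular weights, with $\beta\tau$ bounded away from 1, the Boltzmann-Gibbs description of a sequential RSBN holds in total variation exactly when $\beta=o(n^{-1/6})$. At the threshold, a four-body term with an asymptotically normal law appears in the logarithm of the stationary density. No Boltzmann machine on the same units can compensate for it. Above the threshold, the stationary distribution is asymptotically singular to the Boltzmann-Gibbs distribution at every temperature.

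Above the threshold, our lower bound covers the network's own energy and, when $\beta\to0$, all machines without biases for which $\|J\|\to0$. We have not proved it for every member of $\mathcal B$ in that range. Machines with additional hidden units are not treated.
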